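# The Label Complexity of Auditing Robustness from an Unlabeled Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box audits of Machine Learning (ML) models are often confined to inputs that occur in the data. Ajarra, Ghosh and Basu proposed auditing robustness and individual fairness through the Fourier weights of the model, and reported a rate of $\tilde O(1/\epsilon)$ samples. We determine how far any auditor confined to such inputs can go. The auditor sees $M$ uniform points of $\{-1,1\}^n$ and adaptively requests some of their labels. For every fixed $k$ and all $n^k\le M\le 2^n$, estimating the degree-$k$ Fourier weight to a small constant error takes

$$\Theta\left(\sqrt{\frac{n}{\log M}}\cdot\min\Big\{\sqrt n,\ \frac{n}{\log M}\Big\}^{k-1}\right)$$

labels. Without adaptivity it takes $\Theta(\min\{\sqrt n,n/\log M\}^k)$ labels. The same rates govern auditing robustness under noise of correlation $\rho$ to accuracy of order $\rho^k$. Thus a polynomial pool forces a label cost whose exponent in $n$ grows with $\log(1/\epsilon)$, and the value of unlabeled data changes at $\log M\asymp\sqrt n$. Two batches of queries attain the optimal adaptive rate.

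## 1 Introduction

Robustness and individual fairness describe how a model's prediction changes when its input is perturbed. An auditor who can synthesize inputs estimates either property with $O(1/\epsilon^2)$ queries, by comparing inputs with perturbed copies. Synthetic inputs are not always available, since a platform may score only genuine records or may recognize fabricated ones. The auditor must then infer the effect of a perturbation without ever applying it.

The Active Fourier Auditor (AFA) of Ajarra, Ghosh and Basu (2024) suggests a way to do this. It writes both properties as weighted sums of squared Fourier coefficients, and its guarantees are formulated for samples from the data distribution. We study the limits of this approach.

**Example 1.** An insurer's model uses $n$ independent, unbiased binary features. A regulator holds $M$ customer records and pays for each decision it requests. It wants to know, within $0.018$, how often a decision changes when every feature is flipped with probability $1/4$. By Theorem 3, the optimal number of requests has the following order.

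| Pool size $M$ | $n^{10}$ | $e^{\sqrt n}$ | $e^{n^{4/5}}$ | $2^{n/10}$ |
|---|---|---|---|---|
| Non-adaptive | $n^{3/2}$ | $n^{3/2}$ | $n^{3/5}$ | $1$ |
| Adaptive | $n^{3/2}/\sqrt{\log n}$ | $n^{5/4}$ | $n^{1/2}$ | $1$ |

**Related Work: Auditing and Active Testing.** The auditing lower bounds of Yan and Zhang (2022), Ajarra et al. (2024) and Ajarra and Basu (2026a,b) concern group fairness. Rubinfeld and Vasilyan (2019) study noise sensitivity, which is the robustness considered here, under unrestricted queries.

The closest work is that of Balcan, Blais, Blum and Yang (2012), who introduced pool-based testing. They test Gaussian halfspaces by estimating the degree-one weight with $O(\sqrt{n\log n})$ labels, and prove a lower bound of $\Omega((n/\log n)^{1/3})$ for polynomial pools. Kong and Valiant (2018) estimate this weight from $O(\sqrt n)$ random examples, which is optimal without a pool. Alon, Hod and Weinstein (2016) give pool-based lower bounds for testing parities and juntas. Diakonikolas, Kane and Ma (2024) give them for learning halfspaces.

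These results leave two gaps. (1) **Higher degrees:** an accurate audit needs weights beyond degree one, where we know of no matching pool-based bounds. (2) **Adaptive selection:** the lower bound of Balcan et al. uses a union bound over all subsets of the pool. In effect, it lets the auditor see the labels before choosing its queries, and it loses a polynomial factor. We therefore ask: *how many labels does an audit need, as a function of the amount of unlabeled data?*

**Contributions.**

- *Lower bound.* We prove an unconditional lower bound for fully adaptive auditors, at every fixed degree and for pools of polynomial through exponential size (Theorem 2).
- *Algorithm.* We give the Tilted Fourier Auditor (TFA), which matches this bound up to a constant for every classifier, using two batches of queries (Theorem 1).
- *Value of adaptivity.* We also determine the non-adaptive complexity. At every degree, adaptivity saves a factor of order $\min\{\sqrt{\log M},\sqrt{n/\log M}\}$.
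- *Model properties.* We transfer these rates to robustness and individual fairness. Between consecutive rates, we determine the best attainable accuracy within a factor $\pi/2$ (Theorem 3).

## 2 Background

**Notations.** The data distribution $\mathcal D$ is uniform on $\mathcal X=\{-1,1\}^n$, and a model is any function $h:\mathcal X\to\{-1,1\}$. We write $\mathcal D_\eta$ for the product distribution on signs with mean vector $\eta$, and $|\cdot|$ for the Euclidean norm. Logarithms are natural. Throughout, $k\ge1$ is fixed, $n$ is sufficiently large, and $n^k\le M\le2^n$. Set

$$L=\log M,\qquad \gamma=\sqrt{L/n},\qquad \beta=\max\{1/n,\gamma^4\},$$

$$Q_k=\gamma^{-1}\beta^{-(k-1)/2},\qquad N_k=\beta^{-k/2}.$$

Thus $Q_k$ and $N_k$ are the two rates in the abstract. Since $\beta\le\gamma^2\le 1$, we have $Q_k\le N_k\le\sqrt M$. Constants $C$ depend only on $k$ and may change between lines. Constants in label complexities may also depend on the fixed accuracy, confidence and noise parameters, but never on $n$ or $M$.

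**Properties of ML Models.** Fix $\rho\in(0,1)$. Given $x\sim\mathcal D$, choose a uniform set $T$ of $l$ coordinates. Obtain $x'$ by flipping each of them independently with probability $(1-\rho)/2$.

**Definition 1 (Robustness and individual fairness).** Let $\mu(h)=\mathbb P[h(x)\ne h(x')]$. As in Ajarra et al., this measures *robustness* when $l=n$ and *individual fairness* for general $l$.

We assume $l/n\to\nu\in(0,1]$ and put $\lambda=1-\nu(1-\rho)$. For robustness, $\lambda=\rho$.

**A Primer on Fourier Analysis.** Every function on the cube has an expansion $f(x)=\sum_S\hat f(S)x^S$, where $x^S=\prod_{j\in S}x_j$. We identify $f$ with this polynomial, so that $f(\eta)=\mathbb E_{\mathcal D_\eta}f$. Its degree-$j$ part is $f^{=j}$, and its degree-$j$ weight is $W_j(f)=\|f^{=j}\|_2^2$. We abbreviate $\hat f(\{j\})$ to $\hat f(j)$.

We use two standard inequalities for uniform signs and $p\ge2$. Hypercontractivity (O'Donnell, 2014, Chapter 9) states that

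$$\|f\|_p^2\le\sum_S(p-1)^{|S|}\hat f(S)^2.\tag{2.1}$$

Talagrand's inequality (see Ledoux, 2001, Chapter 4) implies that a convex function $f$ with Euclidean Lipschitz constant $\ell$ satisfies

$$\|f-\mathbb Ef\|_p\le C\ell\sqrt p.\tag{2.2}$$

## 3 Auditing from a Pool

**Definition 2 (Pool auditor).** A pool auditor sees independent points $X_1,\dots,X_M\sim\mathcal D$ and requests the labels of at most $q$ of them. Each request may depend on the entire pool and on earlier answers. The auditor is *non-adaptive* if its requests do not depend on answers. It is *$\epsilon$-accurate* if, for every $h$, its error is at most $\epsilon$ with probability at least $2/3$. The *label complexity* is the least $q$ for which an $\epsilon$-accurate auditor exists.

### 3.1 Model Properties with Fourier Weights

Expanding $\mathbb E[h(x)h(x')]=1-2\mu(h)$ gives the standard identity

$$\mu(h)=\frac12-\frac12\sum_{j=0}^n\lambda_jW_j(h),\qquad \lambda_j=\mathbb E\,\rho^{|T\cap[j]|}.\tag{3.1}$$

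The coefficients $\lambda_j$ are nonnegative and nonincreasing, and $\lambda_j\to\lambda^j$ for fixed $j$. Hence it suffices to estimate the first few weights.

### 3.2 A Hard Pair of Models

Let $d=\lfloor n/k\rfloor$. For $x\in\mathcal X$, let $x^1,\dots,x^k$ be its first $k$ blocks of $d$ coordinates, each rescaled to unit length. For a tensor $\mathsf T$ with independent standard Gaussian entries, define

$$G(x)=\langle\mathsf T,x^1\otimes\cdots\otimes x^k\rangle,\qquad K(x,z)=\mathbb E[G(x)G(z)]=\prod_{b=1}^k\langle x^b,z^b\rangle.$$

Let $h_1=\operatorname{sign}G$, and let $h_0$ be a uniformly random model. For $k=1$, this is the Boolean version of the pair used by Balcan et al.

**Proposition 1.** *In probability as $n\to\infty$, we have $W_k(h_0)\to0$ and $\mu(h_0)\to1/2$, whereas*

$$W_k(h_1)\ge\frac2\pi-o(1),\qquad \mu(h_1)\to\frac12-\frac{\arcsin(\lambda^k)}{\pi}.$$

The proof is in Appendix A.

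### 3.3 Algorithm: Tilted Fourier Auditor (TFA)

Let $\theta=c_0\gamma$ for a small constant $c_0>0$. Given sign vectors $U_1,\dots,U_q$ and signs $Y_1,\dots,Y_q$, define their *tilt* $\varphi$ by

$$\xi=\frac{\theta}{\sqrt q}\sum_{i=1}^qY_iU_i,\qquad\varphi_j=\sin\xi_j.\tag{3.2}$$

TFA averages a constant number of independent rounds of Algorithm 1, run in parallel. We describe ideal query distributions here. Appendix B.3 realizes them inside the pool by rejection sampling.

**Algorithm 1 (One round of TFA for $W_k$).**

1. Assign the coordinates independently and uniformly to blocks $R_1,\dots,R_k$. Write $x=(u,w)$, where $u$ is the part in $R_1$. An *anchor* is a uniform sign vector on the remaining coordinates.

2. **Local mode**, used if $k=1$ or $\theta^4n>1$. Set $a=\theta$, $\chi=\theta^{2(k-1)}$ and $q=\lceil\theta^{-(2k-1)}\rceil$. Draw one anchor $v$. To *probe* $u$, draw uniform signs $\sigma_2,\dots,\sigma_k$, draw independent signs $w_j$ with means $\theta\sigma_bv_j$ for $j\in R_b$, and return $\sigma_2\cdots\sigma_k\,h(u,w)$.
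   - *Batch 1.* Draw uniform $U_1,\dots,U_q$, let $Y_i$ be a probe of $U_i$, and compute $\varphi$.
   - *Batch 2.* For each $t\le q$, draw a uniform sign $\sigma$ and $u\sim\mathcal D_{\sigma\varphi}$. Let $Z_t$ be $\sigma$ times a probe of $u$.

3. **Global mode**, used otherwise. Set $a=\tan(n^{-1/2})$, $c_R=\cos(n^{-1/2})^{n-|R_1|}$, $\chi=c_Ra^{k-1}$ and $q=\lceil\theta^{-1}a^{-(k-1)}\rceil$. Let
$$\kappa(w,v)=\prod_{b=2}^k\sin\Big(n^{-1/2}\sum_{j\in R_b}w_jv_j\Big).$$
   - *Batch 1.* Query $q$ uniform points $(U_i,V_i)$.
   - *Batch 2.* For each $t\le q$, draw a fresh anchor $v$ and fresh independent signs $Y_i$ with means $h(U_i,V_i)\kappa(V_i,v)$. Compute $\varphi$. Draw a uniform sign $\sigma$ and $u\sim\mathcal D_{\sigma\varphi}$, and let $Z_t=\sigma h(u,v)$.

4. Return $\displaystyle\widehat W=\frac{k^k}{k!}\cdot\frac{\bar Z}{\theta\sqrt q\,\chi}$, where $\bar Z$ is the average of the $Z_t$.

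**Algorithmic Insights.** The first batch is far too small to reconstruct $h$, but it yields a very weak predictor. The second batch uses the pool to find points where this predictor is unusually confident, and measures how often it is right there. A large pool has a second use. It contains many points correlated with one anchor, and on these points part of the degree-$k$ weight appears at degree one. The local mode exploits this, and becomes the cheaper mode when $\log M$ is of order $\sqrt n$.

## 4 Theoretical Analysis

**Upper Bounds on Label Complexity.**

**Theorem 1 (Upper bounds).** *Fix $\epsilon,\delta\in(0,1)$. For every model, the weights $W_0,\dots,W_k$ can all be estimated within $\epsilon$, with probability at least $1-\delta$, using $O(Q_k)$ labels in two batches or $O(N_k)$ labels non-adaptively.*

The proof is in Appendix B.

**Lower Bounds on Label Complexity.**

**Theorem 2 (Lower bounds).** *For every $\delta\in(0,1)$ there is $c=c(k,\delta)>0$ with the following property. If a pool auditor requests at most $cQ_k$ labels, or at most $cN_k$ labels non-adaptively, then its output distributions under $h_0$ and $h_1$ are within $\delta$ in total variation.*

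*Proof Sketch.* The likelihood ratio is controlled by how well past answers predict the next queried label. We first show that the prediction is small on all but an $M^{-3}$ fraction of the cube. This does not finish the proof, because the auditor can choose its early queries with a later query in mind. However, at most $2q$ pool points ever receive a large prediction. We follow each of them from the moment its prediction becomes large. Its later increments form a martingale, and the total variance is bounded using a Gram matrix of only $3q$ points. Appendix C gives the full proof.

**Consequences for Auditing.**

**Theorem 3 (Label complexity).** *Fix $\epsilon>0$.*

*(a) If $\epsilon<1/\pi$, the label complexity of $W_k$ is $\Theta(Q_k)$.*

*(b) The label complexity of $\mu$ is $\Omega(Q_k)$ if $\epsilon<\arcsin(\lambda^k)/(2\pi)$, and it is $O(Q_k)$ if $\epsilon>\lambda^{k+1}/4$.*

*Both statements hold for non-adaptive auditors with $N_k$ in place of $Q_k$.*

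*Proof.* In each lower bound, $2\epsilon$ is less than the gap in Proposition 1. Thresholding an $\epsilon$-accurate estimate would therefore distinguish $h_0$ from $h_1$ with advantage $1/3-o(1)$. Theorem 2 with $\delta=1/4$ gives the lower bounds.

The upper bound in (a) is Theorem 1. For (b), the sum $\sum_{j>k}\lambda_jW_j$ lies in $[0,\lambda_{k+1}]$. Replacing it by the midpoint changes (3.1) by at most $\lambda^{k+1}/4+o(1)$. Theorem 1 estimates the remaining terms to any fixed accuracy. ∎

When $\lambda\le2/\pi$, the two ranges in (b) overlap for every $k$, and on the overlap the complexity is $\Theta(Q_k)$. For any $\lambda$ and $k\ge2$, a budget $Q_{k-1}\ll q\ll Q_k$ has optimal accuracy asymptotically between $\lambda^k/(2\pi)$ and $\lambda^k/4$.

**Rethinking the $\tilde O(1/\epsilon)$ Rate.** Theorem 2 of Ajarra et al. has a prefactor involving sums over sets of features, which their $\tilde O(1/\epsilon)$ summary suppresses. Our result shows that no auditor confined to sampled inputs can remove the dependence on dimension. For any fixed $\epsilon<\lambda/(2\pi)$, a number of labels independent of $n$ suffices if and only if $\log M=\Omega(n)$. The bound does not apply to auditors that synthesize inputs, as the standard Goldreich–Levin algorithm does.

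## 5 Conclusion and Future Work

We determined the adaptive and non-adaptive label complexity of every fixed Fourier level, for pools of polynomial through exponential size. This yields corresponding limits on auditing robustness and individual fairness from sampled inputs. Our results treat the accuracy as fixed, and the upper bounds use the uniform distribution. It remains open to let $\epsilon$ shrink with $n$, to handle correlated features, and to close the factor $\pi/2$ between the accuracy thresholds.

## Appendix A. The Hard Pair: Proof of Proposition 1

Draw two independent perturbed pairs $(x,x')$ and $(z,z')$. The four points are distinct with probability tending to one. Thus $\mathbb E\mu(h_0)\to1/2$ and $\mathbb E\mu(h_0)^2\to1/4$. Also, $\mathbb EW_k(h_0)=\binom nk2^{-n}\to0$.

By the law of large numbers, $K(x,x')$ and $K(z,z')$ tend to $\lambda^k$ in probability, and the cross terms tend to zero. Hence the four values of $G$ converge in law to two independent pairs of standard Gaussians with correlation $\lambda^k$. Such a pair has different signs with probability $\arccos(\lambda^k)/\pi$. The first two moments of $\mu(h_1)$ therefore converge to this number and its square.

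The same argument, with uniform integrability from the Gaussian marginals, gives $\mathbb E_x|G(x)|\to\sqrt{2/\pi}$ in probability. Moreover, $\mathbb E_xG(x)^2=|\mathsf T|^2/d^k\to1$. Since $G$ is homogeneous of degree $k$, Cauchy–Schwarz gives

$$W_k(h_1)\ge\frac{(\mathbb E_x|G(x)|)^2}{\mathbb E_xG(x)^2}\to\frac2\pi.\qquad∎$$

## Appendix B. Upper Bounds: Proof of Theorem 1

We take $c_0\le1/25$ sufficiently small. Note that $\theta\le c_0$ and $\theta^2n=c_0^2L\to\infty$.

### B.1 The Effect of a Tilt

**Lemma 1.** *Let $f,F$ map a cube of dimension at most $n$ to $[-1,1]$. Let $(U_i,Y_i)_{i\le q}$ be i.i.d., with $U_i$ uniform, $Y_i\in\{-1,1\}$ and $\mathbb E[Y_i\mid U_i]=f(U_i)$. With $\varphi$ as in (3.2), put*

$$A=\tfrac12\big(F(\varphi)-F(-\varphi)\big),\qquad\Delta=q\|f\|_2^2,\qquad\omega^2=\theta^2(1+\Delta).$$

*If $\omega\le1/4$, then:*

1. $\mathbb EA^2\le C\omega^2\|F\|_2^2$*, and* $\|A\|_4\le C\theta$ *when* $f=0$.
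2. $\big|\mathbb EA-\theta\sqrt q\sum_j\hat f(j)\hat F(j)\big|\le C\omega^2\theta\sqrt q\,\|f\|_2\|F\|_2$.
3. $\mathbb P[|\varphi|^2>8\theta^2n]\le e^{-n/4}$.

*Proof.* **Step 1: Independent labels.** Let $\mathbb P_0$ be the law for $f=0$. Under it, the signs $Y_iU_{ij}$ are independent and uniform. The polynomial $F^{=j}(\xi)$ has degree $j$ in these signs and $L_2$ norm $\theta^j\|F^{=j}\|_2$.

Given $\xi$, draw independent signs $\varepsilon_s$ with means $\sin(\xi_s)/\xi_s$, interpreted as $1$ at zero. These means are even functions of $\xi_s$, so the coordinatewise product $\varepsilon\xi$ has the law of $\xi$. Also, $F^{=j}(\varphi)=\mathbb E_\varepsilon F^{=j}(\varepsilon\xi)$. Jensen's inequality and (2.1) give, for $p\ge2$,

$$\|F^{=j}(\varphi)\|_{L_p(\mathbb P_0)}\le(\theta\sqrt p)^j\|F\|_2.\tag{B.1}$$

**Step 2: Change of measure.** The true law has density $\Lambda=\prod_i(1+Y_if(U_i))$, with $\mathbb E_0\Lambda^2\le e^\Delta$. Take $p=2+\Delta$ and its conjugate exponent $p'$. Interpolation between $L_1$ and $L_2$ gives $\|\Lambda\|_{p'}\le\|\Lambda\|_2^{2/p}\le e$. By Hölder's inequality and (B.1),

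$$\|F^{=j}(\varphi)\|_{L_2(\mathbb P)}\le\sqrt e\,\|F^{=j}(\varphi)\|_{L_{2p}(\mathbb P_0)}\le\sqrt e\,(2\omega)^j\|F\|_2.\tag{B.2}$$

Since $A=\sum_{j\text{ odd}}F^{=j}(\varphi)$, summing (B.2) and (B.1) proves the first claim.

**Step 3: The mean.** Let $H=A-F^{=1}(\varphi)$. If $\Delta\ge1$, then (B.2) gives $|\mathbb EH|\le C\omega^3\|F\|_2$. If $\Delta<1$, then $\mathbb E_0H=0$ and (B.1) give

$$|\mathbb EH|\le\|\Lambda-1\|_{L_2(\mathbb P_0)}\|H\|_{L_2(\mathbb P_0)}\le C\sqrt\Delta\,\theta^3\|F\|_2.$$

Both bounds are at most $C\omega^2\theta\sqrt\Delta\,\|F\|_2$.

For the linear part, put $\alpha=\theta/\sqrt q$. Then

$$\mathbb E\varphi_j=\operatorname{Im}\big(\cos\alpha+\mathrm i\hat f(j)\sin\alpha\big)^q.$$

This power has modulus $1+O(\theta^2)$ and argument $\theta\sqrt q\hat f(j)(1+O(\theta^2))$, which is $O(\omega)$. Thus $\mathbb E\varphi_j=\theta\sqrt q\hat f(j)(1+O(\omega^2))$. Cauchy–Schwarz now proves the second claim.

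**Step 4: The size of the tilt.** Sub-Gaussianity gives $\mathbb E_0e^{\xi_j^2/(4\theta^2)}\le\sqrt2$, so $\mathbb P_0[|\xi|^2>8\theta^2n]\le e^{-n}$. By Cauchy–Schwarz, the true probability is at most $e^{(\Delta-n)/2}$. Finally, $|\varphi|\le|\xi|$ and $\Delta\le1/(16\theta^2)\le n/2$. ∎

### B.2 Bias and Variance of One Round

**Lemma 2.** *Algorithm 1 uses $O(Q_k)$ labels, and satisfies $|\mathbb E\widehat W-W_k|\le C\theta$ and $\mathbb E\widehat W^2\le C$. With probability at least $1-C\theta-o(1)$, all its tilts satisfy $|\varphi|^2\le8\theta^2n$.*

*Proof.* In global mode, $c_R\in[1/2,1]$ and $\theta^2\le n^{-1/2}\le a\le\theta$. In both modes it follows that

$$\tfrac12\le\theta q\chi\le2,\qquad q\le2\theta^{-(2k-1)}.\tag{B.3}$$

In local mode $Q_k=\gamma^{-(2k-1)}$, and in global mode $\beta\le c_0^{-4}/n$. Hence $q=O(Q_k)$.

**Step 1: Fourier expansions.** Fix the partition. Let $\mathcal O$ be the family of sets $S$ that meet each of $R_2,\dots,R_k$ in an odd number of elements, and write $S'=S\setminus R_1$. Let $W^R$ be the Fourier weight of the sets with exactly one element in every block. Its mean over the partition is $k!\,W_k/k^k$.

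Given the anchor $v$, the pairs $(U_i,Y_i)$ satisfy the assumptions of Lemma 1 with a function $f_v$. Given also the tilt, $Z_t$ has mean $A$ for a function $F_v$. In local mode, averaging over $\sigma_2,\dots,\sigma_k$ gives

$$f_v(u)=F_v(u)=\sum_{S\in\mathcal O}a^{|S'|}\hat h(S)(u,v)^S.$$

In global mode, $F_v=h(\cdot,v)$. The identity $\sin(\alpha\sum_jx_j)=\operatorname{Im}\prod_j(\cos\alpha+\mathrm ix_j\sin\alpha)$ gives

$$\kappa(w,v)=c_R\sum_{S\in\mathcal O,\ S=S'}\pm a^{|S|}w^Sv^S,\qquad f_v(u)=c_R\sum_{S\in\mathcal O}\pm a^{|S'|}\hat h(S)(u,v)^S.$$

The sign is positive when $|S'|=k-1$. Every other $S\in\mathcal O$ has $|S'|\ge k+1$. Thus in both modes,

$$\Big|\mathbb E_v\sum_j\hat f_v(j)\hat F_v(j)-\chi W^R\Big|\le\chi\theta^2.\tag{B.4}$$

Apply (2.1), in the variable $v$, to each Fourier coefficient of $f_v$. For $p=8k$, Minkowski's inequality and $pa^2\le1$ give

$$\big(\mathbb E_v\|f_v\|_2^p\big)^{2/p}\le\sum_{S\in\mathcal O}(pa^2)^{|S'|}\hat h(S)^2\le Ca^{2(k-1)}.\tag{B.5}$$

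Since $\theta^2qa^{2(k-1)}\le2\theta$, it follows that

$$\mathbb E_v\omega^{8k}\le C\theta^{4k},\qquad\mathbb P_v[\omega>1/4]\le C\theta^{4k},\qquad\mathbb E_v\|f_v\|_2^2\|F_v\|_2^2\le C\chi^2.\tag{B.6}$$

By Lemma 1(3), some tilt is too large with probability at most $q(C\theta^{4k}+e^{-n/4})\le C\theta+o(1)$.

**Step 2: Bias.** Use Lemma 1(2) when $\omega\le1/4$. Otherwise, its left side is at most $2\sqrt q$. By (B.3), (B.4), (B.6) and Cauchy–Schwarz,

$$|\mathbb E\bar Z-\theta\sqrt q\,\chi W^R|\le C\theta^2\sqrt q\,\chi+C\sqrt q\,\theta^{4k}\le C\theta/\sqrt q.$$

Dividing by $\theta\sqrt q\,\chi\ge1/(2\sqrt q)$ and averaging over the partition proves the bias bound. For the second moment, it suffices to show $|\mathbb EZ_1Z_2|\le C/q$.

**Step 3: Second moment in local mode.** By Lemma 1(1), (B.5) and (B.6),

$$\mathbb EZ_1Z_2=\mathbb EA^2\le C(\theta^{2k}+q\theta^{4k-2}+\theta^{4k})\le C/q.$$

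**Step 4: Second moment in global mode.** Fix the anchors $v,v'$ of the two queries, and mark the second query's variables with primes. The triples $(U_i,Y_i,Y_i')$ are i.i.d. Relative to the uniform law $\mathbb P_0$, each has density $1+\ell_i$, where

$$\ell_i=Y_if_v(U_i)+Y_i'f_{v'}(U_i)+rY_iY_i',\qquad r=\mathbb E_w[\kappa(w,v)\kappa(w,v')].$$

Here we used $h^2=1$. The Fourier coefficients of $\kappa$ have magnitude at most $a^{k-1}$, and their squares sum to at most one. Since $\mathbb E_{v,v'}r^2$ is the sum of their fourth powers, it is at most $a^{2(k-1)}$.

Put $\Delta_*=q(\|f_v\|_2^2+\|f_{v'}\|_2^2+r^2)$. We claim that

$$|\mathbb E[AA'\mid v,v']|\le C\theta^2(|r|+\Delta_*).\tag{B.7}$$

The bound $\mathbb EA^2\le C\omega^2$ holds for all $\omega$, because $|A|\le1$. With Cauchy–Schwarz, this proves (B.7) when $\Delta_*>1$.

If $\Delta_*\le1$, write $\prod_i(1+\ell_i)=1+\sum_i\ell_i+\Lambda_2$. By orthogonality, $\mathbb E_0\Lambda_2^2\le e^{\Delta_*}-1-\Delta_*\le\Delta_*^2$. Lemma 1(1) and Hölder's inequality give $|\mathbb E_0[AA'\Lambda_2]|\le C\theta^2\Delta_*$.

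Since $A$ is odd in $Y$ and $A'$ is odd in $Y'$, the only other nonzero contribution is

$$r\,\mathbb E_U\sum_i\mathbb E_0[AY_i\mid U]\,\mathbb E_0[A'Y_i'\mid U].$$

By Cauchy–Schwarz and Bessel's inequality, its magnitude is at most $C\theta^2|r|$. This proves (B.7). Averaging over the anchors gives

$$|\mathbb EZ_1Z_2|\le C\theta^2\big(a^{k-1}+qa^{2(k-1)}\big)\le C/q.\qquad∎$$

### B.3 Selecting the Queries from the Pool

**Step 1: Ideal queries.** For each degree $1\le j\le k$, average enough rounds that Chebyshev's inequality bounds the probability of a deviation above $\epsilon/2$ by $\delta/(4k)$. By Lemma 2, the number of rounds does not depend on $c_0$. Replace any tilt with $|\varphi|^2>8\theta^2n$ by zero.

Now choose $c_0$ so that the biases are at most $\epsilon/2$, and some replacement occurs with probability at most $\delta/4$. Estimate $W_0=(\mathbb Eh)^2$ from a constant number of uniform points, with failure probability $\delta/4$. The total is $O(Q_k)=O(\sqrt M)$ labels in two batches.

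**Step 2: Rejection sampling.** Given the past, each query and its private coins have a joint density

$$D=\prod_j(1+\eta_jx_j)$$

relative to a uniform point and independent coins. Here $|\eta|^2\le9\theta^2n\le L/50$. In local mode, $\eta$ depends only on the coins. In global mode, it is supported on $R_1$ and depends only on the coins and the coordinates outside $R_1$. In either case, $D\le e^{\langle\eta,x\rangle}$ gives

$$\mathbb ED^5\le M^{1/4},\qquad\mathbb E(D-M^{1/4})_+\le\mathbb ED^5/M\le M^{-3/4}.$$

Reserve $\Omega(\sqrt M)$ fresh pool points for each query. Scan them with fresh coins, accepting each with probability $\min\{1,DM^{-1/4}\}$, and query the first one accepted. No point is accepted with probability at most $\exp(-\Omega(M^{1/4}))$. The accepted point and coins are within $M^{-3/4}$ of their ideal law in total variation. Over $O(\sqrt M)$ queries, the total error is $o(1)$. This proves the adaptive bound.

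### B.4 Non-adaptive Auditors

It suffices to treat degree $k$. If $L\le\sqrt n$, we use the two-sample estimator of squared coefficients from Ajarra et al., summed over one level:

$$\frac1{q^2}\sum_{i,j\le q}h(x_i)h(x_j')\sum_{|S|=k}x_i^S(x_j')^S.$$

It is unbiased. Each summand has second moment $\binom nk$, and two summands sharing one point have covariance at most $\|h^{=k}\|_2^2\le1$. The variance is therefore at most $\binom nk/q^2+2/q$, and $O(n^{k/2})$ labels suffice.

If $L>\sqrt n$, draw a random partition as before, a uniform $v\in\mathcal X$ and uniform signs $\sigma_1,\dots,\sigma_k$. Draw $x$ with independent coordinates of mean $\theta\sigma_bv_j$ for $j\in R_b$. Then

$$\mathbb E[\sigma_1\cdots\sigma_k\,h(v)h(x)]=\theta^k\big(k!\,W_k/k^k+O(\theta^2)\big).$$

For small $c_0$, averaging $O(\theta^{-2k})=O(N_k)$ independent copies suffices. The rejection sampling of B.3 selects these points without using any label. ∎

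## Appendix C. Lower Bounds: Proof of Theorem 2

We give the auditor real-valued answers, which can only help it. We fix its coins, and assume that it queries exactly $q\ge1$ distinct indices $J_1,\dots,J_q$.

Under $\mathbb P_1$, the answers are $y_t=G(X_{J_t})$. Under $\mathbb P_0$, they are independent standard Gaussians, independent of the pool. When the pool points are distinct, their signs under $\mathbb P_0$ are distributed as the answers of $h_0$.

We identify a point with its $k$ rescaled blocks, and extend $K$ multilinearly. Define

$$g_t(z)=\sum_{i\le t}y_iK(X_{J_i},z),\qquad B_{ti}=K(X_{J_t},X_{J_i})\,\mathbf 1[i<t].$$

Then $(By)_t=g_{t-1}(X_{J_t})$ is the prediction that earlier answers give for query $t$.

### C.1 Bounding the Statistical Distance

**Lemma 3.** *For $0<\eta\le1/8$, let $\mathcal E=\{\|B\|_F^2+|By|^2\le\eta\}$. Then*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathbb P_0(\mathcal E^c)+\sqrt\eta+2\eta.$$

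*Proof.* Fix the pool, and put $A=B+B^\top$ and $\Sigma=I+A$. On $\mathcal E$ we have $\|A\|_{\mathrm{op}}\le1/2$. Each index is determined by earlier answers. By the chain rule, the density of $\mathbb P_1$ at $y\in\mathcal E$ is therefore the $\mathcal N(0,\Sigma)$ density at $y$.

Hadamard's inequality gives $\det\Sigma\le1$, and we have $\Sigma^{-1}=I-A+A\Sigma^{-1}A$. Hence on $\mathcal E$,

$$\log\frac{d\mathbb P_0}{d\mathbb P_1}\le|y^\top By|+|Ay|^2.$$

Obtain $\tilde B$ by zeroing row $t$ of $B$ whenever $\sum_{s\le t}\big(|B_{s\cdot}|^2+(By)_s^2\big)>\eta$. Then $\tilde B=B$ on $\mathcal E$, and $\|\tilde B\|_F^2+|\tilde By|^2\le\eta$ always. Row $t$ is determined before $y_t$ is drawn, so orthogonality of martingale differences gives

$$\mathbb E_0(y^\top\tilde By)^2=\mathbb E_0|\tilde By|^2\le\eta,\qquad\mathbb E_0|\tilde B^\top y|^2=\mathbb E_0\|\tilde B\|_F^2.$$

In particular, $\mathbb E_0|(\tilde B+\tilde B^\top)y|^2\le2\eta$. The lemma follows from $\mathrm{TV}=\mathbb E_0(1-d\mathbb P_1/d\mathbb P_0)_+$ and $1-e^{-u}\le u$. ∎

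### C.2 Geometry of the Pool

From now on, $p=3L$ and $z$ is a fresh uniform point. Let $\mathcal B$ be the set of $a=(a^1,\dots,a^k)\in(\mathbb R^d)^k$ with $|a^b|\le\gamma$ for all $b$. The next lemma is a version of the chaos moment bounds of Arcones and Giné (1993).

**Lemma 4.** *Every multilinear map $g$ from $(\mathbb R^d)^k$ to a normed space satisfies*

$$\big(\mathbb E_z\|g(z)\|^p\big)^{1/p}\le C\,\mathbb E_z\sup_{a\in\mathcal B}\|g(z+a)\|.$$

*Proof.* For a seminorm $f$ of a single block, (2.2) gives

$$\|f(z^b)\|_p\le\mathbb Ef(z^b)+C\sup_{|a|\le\gamma}f(a)\le C\,\mathbb E\sup_{|a|\le\gamma}f(z^b+a).$$

The second inequality holds because $f(z^b)$ and $f(a)$ are both at most the average of $f(z^b+a)$ and $f(z^b-a)$. Now define

$$f_j=\mathbb E_{z^1,\dots,z^j}\sup_{|a^1|,\dots,|a^j|\le\gamma}\|g(z^1+a^1,\dots,z^j+a^j,z^{j+1},\dots,z^k)\|.$$

This is a seminorm in $z^{j+1}$. The single-block bound gives $\|f_j\|_p\le C\|f_{j+1}\|_p$, and we iterate. ∎

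Call $I\subseteq[M]$ *regular* if, for every $I'\subseteq I$, every block $b$ and every unit vector $v$,

$$\sum_{m\in I'}\langle X_m^b,v\rangle^2\le C_0(1+|I'|\gamma^2),$$

where $C_0=100k$. This depends only on the points indexed by $I$. For $a\in\mathcal B$, put

$$\alpha_m=\max_b|\langle X_m^b,a^b\rangle|,\qquad\zeta_m=\max_b|\langle X_m^b,z^b\rangle|.$$

By (2.1), $\mathbb E_z\zeta_m^{2k}\le C\beta^k$. With $C_1^2=2kC_0$, every regular $I$ also satisfies

$$\sum_{m\in I:\ \alpha_m>C_1\gamma^2}\alpha_m^2\le C_1^2\gamma^2.\tag{C.1}$$

Indeed, if this sum has $s$ terms, regularity bounds it by $kC_0\gamma^2+kC_0s\gamma^4$. The second term is at most half of the sum itself.

**Lemma 5.** *With probability $1-o(1)$, the pool has the following properties.*

- *(P1) The set $[M]$ is regular.*
- *(P2) For all $m\ne m'$, $|K(X_m,X_{m'})|\le C\gamma^k$.*
- *(P3) For all $|I|\le3q$, $\sum_{m\ne m'\in I}K(X_m,X_{m'})^2\le Cq(q\beta^k+\gamma^{2k})$.*

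*Proof.* **Step 1: (P1) and (P2).** For a unit vector $v$, we have $\mathbb E\exp(d\langle X_m^b,v\rangle^2/4)\le\sqrt2$. A sum of $s$ such squares therefore exceeds $8+12sL/d$ with probability at most $2^{s/2}e^{-2d}M^{-3s}$. Take a union bound over blocks, index sets and a $1/2$-net of size $5^d$. Passing from the net to the sphere costs a factor four. This proves (P1). Hoeffding's inequality and a union bound over pairs and blocks prove (P2).

**Step 2: Few points are strongly correlated with a given set.** Let $P$ be regular, with $1\le|P|\le3q$. Apply Lemma 4 to the vector $(K(X_m,z))_{m\in P}$ in Euclidean norm. Since $|K(X_m,z+a)|\le(\zeta_m+\alpha_m)^k$, inequality (C.1) bounds its $L_p$ norm by $C(q\beta^k+\gamma^{2k})^{1/2}$. Thus, for a suitable $V=C(q\beta^k+\gamma^{2k})$, Markov's inequality gives

$$\mathbb P_z\Big[\sum_{m\in P}K(X_m,z)^2>V\Big]\le e^{-p}=M^{-3}.$$

Points outside $P$ are independent of those in $P$. Hence the probability that some such $P$ has $|P|$ outside pool points exceeding $V$ is at most $\sum_{s\ge1}M^{2s}M^{-3s}=o(1)$. Assume that this does not occur and that (P1) holds.

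**Step 3: Peeling.** Given two disjoint nonempty subsets of $I$, the larger contains a point whose squared kernel values with the smaller sum to at most $V$. Remove that point and repeat. The sum across any bipartition of $I$ is therefore at most $|I|V$. Averaging over a uniform bipartition proves (P3). ∎

### C.3 Predictions at a Fresh Point

Define

$$\Phi=\Big(\mathbb E_z\max_{t\le q}|g_t(z)|^p\Big)^{1/p},\qquad\tau_0=\frac{\sqrt q}{Q_k}+\gamma^k\sqrt{\log 2q}.$$

**Lemma 6.** *For every fixed pool satisfying (P1), $\mathbb E_0\Phi\le C\tau_0$.*

The proof uses the PAC-Bayesian method of Audibert and Catoni (2011), which Zhivotovskiy (2024) and Aden-Ali (2025) applied to random tensors. We use a martingale form, centered at the random point $z$.

*Proof.* By Lemma 4, it suffices to bound $\mathbb E_{y,z}\max_t\sup_{a\in\mathcal B}|g_t(z+a)|$. For $k=1$, Doob's inequality bounds this by $2\sqrt{q/d}+2\gamma\sqrt q\le C\tau_0$. Assume $k\ge2$.

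**Step 1: Smoothing.** Fix $z$ and $s>0$. Let $\pi_a=\mathcal N(a,\beta I)$ on $(\mathbb R^d)^k$, and put $K_i(w)=K(X_{J_i},z+w)$. Independence of the blocks gives

$$\mathbb E_{\pi_a}K_i=K(X_{J_i},z+a),\qquad\mathbb E_{\pi_a}K_i^2\le\big((\zeta_{J_i}+\alpha_{J_i})^2+\beta\big)^k.$$

Since each $y_i$ is symmetric given the past,

$$S_t=\mathbb E_{w\sim\pi_0}\prod_{i\le t}\big(1+\tanh(sy_iK_i(w))\big)$$

is a nonnegative martingale with $S_0=1$. Its maximum $S^*$ satisfies $\mathbb P_0[S^*\ge e^u]\le e^{-u}$, so $\mathbb E_0\log S^*\le1$.

The Donsker–Varadhan inequality states that $\mathbb E_{\pi_a}\phi\le\log\mathbb E_{\pi_0}e^\phi+\mathrm{KL}(\pi_a\|\pi_0)$. Also, $\log(1+\tanh u)=u-\log\cosh u$. Thus, simultaneously for all $t$ and $a\in\mathcal B$,

$$s\,g_t(z+a)\le\log S^*+\frac{k\gamma^2}{2\beta}+\sum_{i\le q}\mathbb E_{\pi_a}\log\cosh(sy_iK_i).$$

**Step 2: Small and large terms.** If $\alpha_{J_i}\le\max\{\zeta_{J_i},C_1\sqrt\beta\}$, use $\log\cosh u\le u^2/2$. The $i$-th term is then at most $Cs^2y_i^2(\zeta_{J_i}^2+\beta)^k$.

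Otherwise, use $\log\cosh u\le|u|$, which bounds the term by $Cs|y_i|\alpha_{J_i}^k$. These indices satisfy $\alpha_{J_i}>C_1\gamma^2$. By (C.1) and $k\ge2$, their terms sum to at most $Cs\gamma^k\max_i|y_i|$.

**Step 3: Optimization.** The resulting bounds do not depend on $a$ or $t$. Taking expectations and using $\beta\le\gamma^2$, we obtain

$$\mathbb E_{y,z}\max_t\sup_{a\in\mathcal B}g_t(z+a)\le C\Big(\frac{\gamma^2}{s\beta}+sq\beta^k+\gamma^k\sqrt{\log2q}\Big).$$

For $s=\gamma(q\beta^{k+1})^{-1/2}$, each of the first two terms equals $\sqrt q/Q_k$. The same argument applies to $-g_t$. ∎

### C.4 Predictions at the Queried Points

Let $q\le cQ_k$, with $c\le1$. Since $Q_k\le\gamma^{-(2k-1)}$ and $Q_k\le\beta^{-k/2}$, we have

$$q\tau_0^2+q(q\beta^k+\gamma^{2k})\le C\big(c^2+c\gamma\log(2\gamma^{-2k})\big)\le Cc.\tag{C.2}$$

Also, $q\ge1$ forces $\gamma^{2k}\le c$. For small $c$, property (P2) therefore implies that the pool points are distinct. All probabilities below refer to $\mathbb P_0$.

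**Step 1: Few pool points ever receive a large prediction.** Condition on $y$, which is independent of the pool. For each deterministic sequence $j$ of $q$ distinct indices, define $g_t^j$ and $\Phi^j$ with $j$ in place of $J$. Given the points indexed by $j$, every other pool point independently satisfies

$$\max_t|g_t^j(X_m)|>e\Phi^j$$

with probability at most $M^{-3}$. The probability that some sequence has $q$ such points is at most $M^{2q}M^{-3q}=o(1)$. Outside this event, the actual sequence $J$ has fewer than $q$ such points.

Let $\tau=C\tau_0/\delta$. For large enough $C$, Lemmas 5 and 6 give $e\Phi\le\tau$ except with probability $\delta/8+o(1)$. Define the increasing sets

$$H_i=\{m\in[M]:\ |g_t(X_m)|>\tau\text{ for some }t<i\}.$$

Counting the queried points as well, we have $|H_q|\le2q$ except with probability $\delta/8+o(1)$.

**Step 2: Following these points.** Now fix a pool satisfying Lemma 5, and let $y$ be random. For each $m$, put

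$$D_m=\sum_{i\le q}y_iK(X_{J_i},X_m)\,\mathbf 1\big[m\in H_i\setminus\{J_1,\dots,J_i\},\ |H_i|\le2q\big].$$

The coefficient of $y_i$ is determined before $y_i$ is drawn. On every run, the pairs $(J_i,m)$ with nonzero indicator are distinct, have $J_i\ne m$, and involve at most $3q$ indices in total. Martingale orthogonality and (P3) give

$$\mathbb E_0\sum_mD_m^2\le Cq(q\beta^k+\gamma^{2k}).\tag{C.3}$$

**Step 3: Summing over the queries.** Suppose $|H_q|\le2q$, and let $m=J_t$. If $m\notin H_t$, then $|(By)_t|\le\tau$. Otherwise, let $t_0<t$ be the first time that $|g_{t_0}(X_m)|>\tau$. Property (P2) and the definition of $D_m$ give

$$|g_{t_0}(X_m)|\le\tau+C\gamma^k|y_{t_0}|,\qquad(By)_t=g_{t_0}(X_m)+D_m.$$

Consequently,

$$|By|^2\le C\Big(q\tau^2+q\gamma^{2k}\max_iy_i^2+\sum_mD_m^2\Big).$$

We have $\mathbb E_0\max_iy_i^2\le C\log2q$, and (P3) bounds $\|B\|_F^2$. By (C.2), (C.3) and Markov's inequality, there is $C_\delta$, depending only on $k$ and $\delta$, such that

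$$\mathbb P_0\big[\|B\|_F^2+|By|^2>C_\delta c\big]\le\delta/4+o(1).$$

For sufficiently small $c$, Lemma 3 with $\eta=C_\delta c$ bounds the total variation by $\delta/2+o(1)$. This proves the adaptive claim.

**Step 4: Non-adaptive auditors.** Let $1\le q\le cN_k$. Since $N_k\le\gamma^{-2k}$, we again have $\gamma^{2k}\le c$, so (P2) makes the pool points distinct. Now $B$ does not depend on $y$. For every pool satisfying (P3),

$$\mathbb E_0|By|^2=\|B\|_F^2\le Cq(q\beta^k+\gamma^{2k})\le Cc.$$

Markov's inequality and Lemma 3 complete the proof. ∎
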